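\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\title{A Short Proof of Adaptive Regulation with Global KL Guarantees\\ for Strict Feedback Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hth}{\hat{\theta}}

\begin{document}
\maketitle

\begin{abstract}
Without persistency of excitation, an adaptive controller may drive the plant state to zero at a rate that is not uniform in the initial condition. Karafyllis, Aslanidis and Krstic obtained uniform guarantees for smooth systems in parametric strict feedback form whose drift and regressors vanish at the origin and whose control coefficients are known and nowhere zero. Their smooth, time-invariant controller regulates the state for every value of the unknown constant parameter. It also gives a KL estimate, which describes convergence to zero if the parameter lies in a prescribed ball and convergence to a residual set otherwise. We give a short, self-contained proof of their theorem in full. The update law takes no part in our backstepping recursion and is chosen after it. A single Lyapunov estimate then suffices, because the two differential inequalities of the theorem are special cases of one inequality. An example shows the resulting controller.
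\end{abstract}

\section{Introduction}

Adaptive backstepping \cite{KKK95} regulates the state of a strict feedback system with unknown parameters, but without Persistency of Excitation (PE) it provides no uniform rate. Karafyllis, Aslanidis and Krstic \cite[Theorem 2]{KAK24}, following semi-global results in \cite{KC21}, obtained global KL estimates by letting the nonlinear damping grow with the parameter estimate $\hth$. Their theorem provides two differential inequalities, one for the usual adaptive Lyapunov function and one for the squared norm of the transformed plant state.

The obstacle in such a design is that the transformed state depends on $\hth$, so the update law enters its dynamics. The following ways of handling this term are relevant here.
\begin{enumerate}
\item[i)] The tuning functions method \cite{KKK92}, \cite{KKK95} adds a piece to the update law at every step and compensates its effect on the earlier steps. The proof in \cite{KAK24} is of this kind. Its induction carries a feedback law, an update law and both inequalities.
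\item[ii)] The modular method of Krstic and Kokotovic \cite{KK95a} treats $\theta-\hth$ and $d\hth/dt$ as disturbances and attenuates them by nonlinear damping. A separately designed identifier supplies the required properties of these signals.
\item[iii)] Lopez and Slotine \cite{LS22} cancel the term by rescaling the adaptation rate, which requires an additional controller state.
\item[iv)] The deadzone-adapted designs \cite{KKA24}, \cite{KAK26}, which came after \cite{KAK24}, use one nondecreasing gain and an inductive backstepping lemma. They tolerate disturbances but in general guarantee only practical regulation, so they prove a different statement.
\end{enumerate}

In this paper we prove Theorem 2 of \cite{KAK24}, with the same hypotheses and all of its conclusions, by means of a different controller. Two observations shorten the argument. First, the gradient update law is a sum whose $i$-th term is already known at the $i$-th step of backstepping. By the Cauchy--Schwarz inequality, damping of the type used in ii) absorbs the whole effect of this sum, so neither tuning functions nor a separate identifier are needed. Second, under the gradient update law, the derivative of the adaptive Lyapunov function equals the derivative of its state part evaluated at $\theta=\hth$. It is therefore enough to prove one inequality whose residual term vanishes at $\theta=\hth$. The remaining induction only checks that a change of coordinates is smooth and triangular.

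We use no result of \cite{KAK24}. Beyond calculus and basic facts on differential equations, we use only LaSalle's theorem. The separate result of \cite{KAK24} on matched uncertainties already has a short proof and is not revisited.

Section~\ref{sec:main} gives the controller and the statements, Section~\ref{sec:ex} an example, and Section~\ref{sec:proofs} the proofs. Section~\ref{sec:concl} compares the argument with earlier work.

\section*{Notation and notions}

We write $|x|$ for the Euclidean norm, $x'$ for the transpose, $\bar{x}_i=(x_1,\ldots,x_i)'$, and $(a)^+=\max(a,0)$. Gradients are column vectors, and smooth means $C^\infty$. The class $K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$.

\begin{defin}[\textbf{Output stability}]\label{def:os}
A forward complete system with state $\xi$, an equilibrium at $\xi=0$ and output $Y$ is called
\begin{enumerate}
\item[i)] Lagrange output stable if $\sup_{t\ge0}|Y(t)|$ is bounded on bounded sets of initial states;
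\item[ii)] Lyapunov output stable if $\sup_{t\ge0}|Y(t)|\to0$ as $\xi(0)\to0$;
\item[iii)] Globally Asymptotically Output Stable (GAOS) if i) and ii) hold and $Y(t)\to0$ as $t\to\infty$ along every solution;
\item[iv)] Uniformly Globally Asymptotically Output Stable (UGAOS) if, in addition, this convergence is uniform on bounded sets of initial states.
\end{enumerate}
\end{defin}

For $Y=\xi$, the first two notions are Lagrange and Lyapunov stability. As in the proof in \cite{KAK24}, the state of an adaptive closed loop is taken to be $\xi=(x,\hth-\theta)$.

We need LaSalle's theorem \cite{Kh96} in the following form: if a $C^1$ function $V$ satisfies $\dot V\le0$ for a locally Lipschitz autonomous system, then every solution that is bounded on $[0,\infty)$ approaches the set $\{\dot V=0\}$.

\section{The parametric strict feedback form}\label{sec:main}

The plant is
\begin{equation}\label{plant}
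\dot{x}_i=f_i(\bar{x}_i)+g_i(\bar{x}_i)x_{i+1}+\varphi_i(\bar{x}_i)'\theta,\qquad i=1,\ldots,n,
\end{equation}
with state $x\in\R^n$, input $x_{n+1}=u\in\R$ and unknown constant parameter $\theta\in\R^p$. Throughout, $f_i,g_i:\R^i\to\R$ and $\varphi_i:\R^i\to\R^p$ are smooth, $f_i(0)=0$, $\varphi_i(0)=0$, and $g_i$ has no zeros.

\begin{defin}
A smooth map $T:\R^n\times\R^p\to\R^n$ is a smooth parameterized family of diffeomorphisms if $T(0,\hth)=0$ for all $\hth$ and $(x,\hth)\mapsto(T(x,\hth),\hth)$ is a smooth diffeomorphism of $\R^{n+p}$. We write its inverse as $(z,\hth)\mapsto(T^{-1}(z,\hth),\hth)$.
\end{defin}

Fix $r\ge0$, $c,\epsilon>0$ and $\Gamma=\operatorname{diag}(\gamma_1,\ldots,\gamma_p)$ with all $\gamma_j>0$, and put
\[
s:=r+|\hth|^2,\qquad \kappa:=1+s+\epsilon^{-1}.
\]
Starting from $z_1:=x_1$, define for $i=1,\ldots,n$
\begin{align}
a_i&:=\sum_{l=1}^{i}\frac{\partial z_i}{\partial x_l}\,\varphi_l,\qquad b_i:=\Gamma\,\nabla_{\hth}z_i,\label{ab}\\
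z_{i+1}&:=\sum_{l=1}^{i}\frac{\partial z_i}{\partial x_l}\,(f_l+g_lx_{l+1})+(c+2+n\kappa N_i)\,z_i,\label{rec}
\end{align}
where $N_i$ is any smooth function of $(\bar{x}_i,\hth)$ such that
\begin{equation}\label{N}
|a_i|^2+|b_i|^2\le N_i,\qquad |a_i|^2\le N_i\,|\bar{z}_i|^2 .
\end{equation}
The first lemma says that the recursion can be carried out and produces coordinates.

\begin{lem}\label{lem:coord}
At each step there is a smooth $N_i$ satisfying \eqref{N}. For $i=1,\ldots,n+1$,
\begin{equation}\label{tri}
z_i=g_1\cdots g_{i-1}\,x_i+q_i(\bar{x}_{i-1},\hth),\qquad\text{with $q_i$ smooth and } q_i(0,\hth)=0 .
\end{equation}
The map $T:=(z_1,\ldots,z_n)'$ is a smooth parameterized family of diffeomorphisms.
\end{lem}

We choose the input so that $z_{n+1}=0$, and we use the gradient update law:
\begin{equation}\label{ctrl}
u=k(x,\hth):=-\frac{q_{n+1}(x,\hth)}{g_1\cdots g_n},\qquad
\frac{d\hth}{dt}=w(x,\hth):=\Gamma\sum_{i=1}^{n}z_ia_i .
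\end{equation}
Time derivatives below are derivatives along the closed-loop vector field, regarded as functions of the independent variables $(x,\hth,\theta)$. The second lemma is the only Lyapunov estimate that we need.

\begin{lem}\label{lem:key}
For the closed loop \eqref{plant}, \eqref{ctrl} and all $(x,\hth,\theta)\in\R^n\times\R^p\times\R^p$,
\begin{equation}\label{key}
\frac{d}{dt}\Big(\frac12|T|^2\Big)\le-c\,|T|^2+\epsilon\big(|\theta|^2-r-|\hth|^2\big)^+ .
\end{equation}
\end{lem}

\noindent\textbf{Remark on Lemma \ref{lem:key}:} The last term of \eqref{key} vanishes when $\theta=\hth$, and it never exceeds $\epsilon(|\theta|^2-r)^+$. These two facts give, respectively, the two inequalities of the theorem.

\begin{thm}[Theorem 2 of \cite{KAK24}]\label{thm:main}
For the plant \eqref{plant} and any constants $r\ge0$ and $\alpha,\omega,\epsilon,\gamma_1,\ldots,\gamma_p>0$, there are smooth maps $k:\R^n\times\R^p\to\R$ and $w:\R^n\times\R^p\to\R^p$, both vanishing at $x=0$, and a smooth parameterized family of diffeomorphisms $T$, such that the closed loop with $u=k(x,\hth)$, $d\hth/dt=w(x,\hth)$ satisfies
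\begin{align}
\frac{d}{dt}V(x,\hth)&\le-\alpha|T(x,\hth)|^2,\label{inV}\\
\frac{d}{dt}\Big(\frac12|T(x,\hth)|^2\Big)&\le-\omega|T(x,\hth)|^2+\epsilon\big(|\theta|^2-r\big)^+\label{inU}
\end{align}
for all $(x,\hth,\theta)\in\R^n\times\R^p\times\R^p$, where
\[
V(x,\hth):=\frac12|T(x,\hth)|^2+\sum_{j=1}^{p}\frac{1}{2\gamma_j}(\hth_j-\theta_j)^2 .
\]
Moreover, for every $\theta\in\R^p$, with $\Delta:=\omega^{-1}\epsilon(|\theta|^2-r)^+$, the closed loop has the following properties:
\begin{enumerate}
\item[(i)] its equilibria are exactly the points $(0,\hth)$, $\hth\in\R^p$;
\item[(ii)] the equilibrium $(x,\hth)=(0,\theta)$ is Lyapunov stable;
\item[(iii)] all solutions exist and are bounded on $[0,\infty)$, and the system is Lagrange stable;
\item[(iv)] it is GAOS for the output $Y=x$, so $x(t)\to0$ along every solution;
\item[(v)] it is UGAOS for the output $Y=x$ if $|\theta|\le\sqrt r$;
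\item[(vi)] it is UGAOS for each output $Y=h(x,\hth,\theta)$ such that $|h(x,\hth,\theta)|\le\beta\big((|T(x,\hth)|^2-\Delta)^+\big)$ for some $\beta\in K_\infty$.
\end{enumerate}
\end{thm}

\noindent\textbf{Remark:} The controller is \eqref{ctrl} with $c=\max(\alpha,\omega)$. The proof also recovers the exponential KL estimate of \cite{KAK24}: with $z(t)=T(x(t),\hth(t))$,
\begin{equation}\label{KL}
\big(|z(t)|^2-\Delta\big)^+\le e^{-2\omega t}\big(|z(0)|^2-\Delta\big)^+,\qquad t\ge0 .
\end{equation}

\section{Example}\label{sec:ex}

We apply the recursion to the jet engine surge model treated in \cite{KAK24},
\[
\dot{x}_1=\theta_1x_1^2+\theta_2x_1^3+x_2,\qquad \dot{x}_2=u .
\]
Here $a_1=(x_1^2,x_1^3)'$ and $b_1=0$, so $N_1=x_1^2(1+x_1^2)^2$ satisfies \eqref{N}. Then
\[
z_2=x_2+(c+2+2\kappa N_1)x_1,\qquad
m:=\frac{\partial z_2}{\partial x_1}=c+2+2\kappa\,(3x_1^2+10x_1^4+7x_1^6).
\]
At the second step $a_2=ma_1$ and $b_2=4x_1N_1\Gamma\hth$, so we may take $N_2=m^2N_1+|b_2|^2$. The controller is
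\[
u=-mx_2-(c+2+2\kappa N_2)z_2,\qquad \frac{d\hth}{dt}=(x_1+mz_2)\,\Gamma a_1 .
\]
It contains no certainty equivalence term $\hth_1x_1^2+\hth_2x_1^3$. The estimate acts only through the gains.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:coord}}

Formula \eqref{tri} holds for $i=1$, with $q_1=0$ and the empty product equal to $1$. Suppose that it holds for all indices up to some $i\le n$. Since no $g_l$ vanishes, these equations can be solved smoothly for $x_1,\ldots,x_i$ in turn. Hence $(\bar{x}_i,\hth)\mapsto(\bar{z}_i,\hth)$ is a diffeomorphism of $\R^{i+p}$, and $\bar{z}_i=0$ exactly when $\bar{x}_i=0$. For $i=n$ this is the assertion about $T$.

Regard $a_i$ as a smooth function of $(\bar{z}_i,\hth)$. It vanishes at $\bar{z}_i=0$ because $\varphi_l(0)=0$, so
\[
a_i=A_i\bar{z}_i,\qquad A_i:=\int_0^1\frac{\partial a_i}{\partial\bar{z}_i}(\lambda\bar{z}_i,\hth)\,d\lambda .
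\]
The function $N_i=|a_i|^2+|b_i|^2+\operatorname{tr}(A_i'A_i)$ is therefore smooth and satisfies \eqref{N}. For any admissible $N_i$, the variable $x_{i+1}$ occurs in \eqref{rec} only in the term $l=i$, with coefficient $g_1\cdots g_i$. What remains is a smooth function of $(\bar{x}_i,\hth)$ that vanishes at $\bar{x}_i=0$. This is \eqref{tri} for $i+1$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:key}}

Write $z=T(x,\hth)$ and
\[
\tau:=\sum_{i=1}^nz_ia_i,\qquad \sigma:=\sum_{i=1}^nz_ib_i,\qquad D:=n\sum_{i=1}^nN_iz_i^2 .
\]
By \eqref{ctrl}, $z_{n+1}=0$ and $d\hth/dt=\Gamma\tau$. The chain rule, \eqref{ab} and \eqref{rec} give
\begin{equation}\label{zdot}
\dot{z}_i=z_{i+1}-(c+2+n\kappa N_i)z_i+b_i'\tau+a_i'\theta,\qquad i=1,\ldots,n .
\end{equation}
Multiply by $z_i$ and sum. Since $\sum_{i=1}^{n}z_iz_{i+1}\le|z|^2$,
\begin{equation}\label{Udot}
\frac{d}{dt}\Big(\frac12|z|^2\Big)\le-(c+1)|z|^2-\kappa D+\sigma'\tau+\tau'\theta .
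\end{equation}
The Cauchy--Schwarz inequality and \eqref{N} give
\[
|\sigma|^2\le D,\qquad|\tau|^2\le D,\qquad|\tau|^2\le D|z|^2 .
\]
Put $d:=(|\theta|^2-s)^+$, so that $|\theta|\le\sqrt s+\sqrt d$. Then
\[
\sigma'\tau+\tau'\theta\le D+|z|\sqrt{sD}+\sqrt{dD}
\le D+\big(|z|^2+sD\big)+\big(\epsilon d+\epsilon^{-1}D\big)=\kappa D+|z|^2+\epsilon d .
\]
Substituting this in \eqref{Udot} proves \eqref{key}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:main}}

Take $c=\max(\alpha,\omega)$, $T$ from Lemma~\ref{lem:coord}, and $k,w$ from \eqref{ctrl}. These maps are smooth, vanish at $x=0$ and do not depend on $\theta$.

\textsl{1st part: the inequalities.} Inequality \eqref{inU} is immediate from \eqref{key}. By \eqref{zdot}, the left side of \eqref{key} has the form $H(x,\hth)+\tau(x,\hth)'\theta$. Therefore
\[
\dot V=H+\tau'\theta+(\hth-\theta)'\Gamma^{-1}w=H+\tau'\hth .
\]
This is the left side of \eqref{key} at the point $(x,\hth,\hth)$, where the right side equals $-c|T|^2$. Hence \eqref{inV} holds.

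\textsl{2nd part: the stability properties.} Fix $\theta$. Every point with $x=0$ is an equilibrium. At any equilibrium $\dot V=0$, and by \eqref{inV} this forces $T=0$, that is, $x=0$. This proves (i).

In the global coordinates $(z,\hth-\theta)$, the function $V$ is a positive definite quadratic form. Its sublevel sets $\{V\le v\}$, $v>0$, are thus compact, form a basis of neighborhoods of $(0,\theta)$, and contain any given bounded set when $v$ is large. They are forward invariant by \eqref{inV}. This proves (ii) and (iii), and also Lagrange and Lyapunov output stability for $Y=x$. Since $\{\dot V=0\}\subseteq\{x=0\}$, LaSalle's theorem gives (iv).

Inequality \eqref{inU} says that $E:=|z|^2-\Delta$ satisfies $\dot E\le-2\omega E$, and \eqref{KL} follows by integration. An output as in (vi) then obeys $|Y(t)|\le\beta(e^{-2\omega t}|z(0)|^2)$. Since $T$ is continuous and vanishes at $x=0$, this proves (vi).

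Finally, let $|\theta|\le\sqrt r$, so that $\Delta=0$. The solutions starting in a given bounded set remain in one compact sublevel set of $V$. On that set $|x|\le C|z|$ for some constant $C$, because $T^{-1}$ is Lipschitz on bounded sets and $T^{-1}(0,\hth)=0$. By \eqref{KL}, these solutions satisfy $|x(t)|\le Ce^{-\omega t}|z(0)|$. The convergence in (iv) is therefore uniform, which proves (v). \hfill$\blacksquare$

\section{Conclusions}\label{sec:concl}

The strict feedback theorem of \cite{KAK24} follows from a triangular change of coordinates and the single estimate \eqref{key}. The only earlier proof known to us is that of \cite{KAK24}, and our comparison and numbering refer to its arXiv version. That proof uses three auxiliary lemmas, a backstepping lemma that propagates two inequalities while modifying the update law and doubling $\epsilon$, a separate estimate for the first step, and an output stability criterion from \cite{KC21}. Here no Lyapunov function, differential inequality or update law passes through the induction. We have made no attempt to keep the gains small, and we do not claim that the controller uses less control effort.

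Several ingredients come from earlier work. The theorem, the damping that grows with $r+|\hth|^2$, the splitting of $\theta$ into a dominated part and an excess, and the use of Hadamard's factorization in the new coordinates are taken from \cite{KAK24}. Damping by $|\nabla_{\hth}z_i|^2$ is the device of \cite{KK95a}. A residual term whose threshold moves with the controller state, as in \eqref{key}, appears in \cite{KKA24}. The identity for $\dot V$ is the classical cancellation of Lyapunov-based adaptation; see \cite{KK95b}. Dominating the uncertain terms instead of canceling them is also well established, for instance in \cite{LQ02}, and error coordinates in cascade form, as in \eqref{zdot}, are used in \cite{KB06}. What this paper adds is their combination: the damping of \cite{KK95a} absorbs the gradient update law itself, and both inequalities of \cite{KAK24} can then be read off from one.

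\end{document}
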